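# Exact equilibrium of the three-player General Lotto game with an ex post regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the General Lotto game with a regulator (R-Lotto) when the regulator may intervene after seeing both followers' allocations. The followers have coupled expected budgets $a$ and $b$ over any finite set of commonly valued battlefields. The regulator favors the follower with budget $b$, and its expected spending must be at most $\rho$ against every allocation of the other follower. We prove that the best intervention rule is worth exactly as much as replacing $b$ by
$$T=\min_{n\in\{1,2,\dots\}}(n+1)\left(\frac bn+\rho\right),$$
which is within $\rho$ of $(\sqrt b+\sqrt\rho)^2$. We give explicit equilibrium strategies, and show that the opposed follower can use only finitely many allocation levels. Under a hard regulator budget, the formula holds up to an error that vanishes with the largest battlefield's share of the value. If all three budgets are hard and there is no pre-allocation, it gives the small-battlefield limit if and only if $T\le a$. For $b>a$, we determine the different coefficient of $\sqrt\rho$ that hard budgets produce.

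## I. Introduction

The Colonel Blotto game [1], [2] is a basic model of competition for several prizes with limited resources. Its relaxation to expected budgets, the General Lotto game [3]–[5], has a closed-form solution. It also gives the limit of the classical Blotto game as the battlefields become small, and so it underlies much recent work on adversarial resource allocation [6].

Several papers ask what additional resources are worth when they are placed before the competition. Vu and Loiseau [7] analyze the game with given head starts. Paarporn, Chandan, Alizadeh and Marden [8] find the optimal deterministic pre-allocation, and show that real-time resources are at least twice as effective as pre-allocated ones. Jiao, Niu and Hong [9] give the pre-allocation to a third player, the regulator. They optimize its randomized intervention under an expected budget, with the followers' budgets fixed separately on each battlefield.

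A regulator, however, need not move first. It can wait for the bids and pay only where a payment changes the winner. The followers anticipate this, and the regulator's budget then links all battlefields through a knapsack problem that depends on their realized allocations. The closest models that we know are the Lotto game with scouts [10], where one player sometimes sees the opponent's allocation, and the game of [11], where one player receives a threshold signal about it. In both, the informed side allocates once. Here an uninformed allocation and an informed one add up on the same battlefield, and their interaction determines the value.

In this paper, we optimize over all intervention rules that respect the regulator's budget against every allocation of the opposed follower. Our contributions are the following.

- On one battlefield, we find the exact budget needed to enforce any nondecreasing bound on the opponent's winning probability, under any prescribed bound on the expected intervention (Theorem III.1).
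- For coupled expected budgets, we solve the game in closed form for all budgets and battlefield values, with or without a pre-allocation stage (Theorem III.2). A small ex post budget $\rho$ yields a gain of order $\sqrt\rho$, whereas pre-allocation yields order $\rho$. The opposed follower's optimal strategies are necessarily discrete (Corollary III.1).
- We bound the effect of a hard regulator budget (Theorem III.3). When all budgets are hard and there is no pre-allocation, we determine exactly when the Lotto value is the small-battlefield limit. If the favored follower is the stronger one, it is not, and we find the correct $\sqrt\rho$ term (Theorem III.4).

Section II defines the game, and Section III states the results. Section IV draws guidance for the regulator, and Section V concludes. The proofs are in the appendices.

## II. Game formulation

There are $M\ge1$ battlefields with values $v_m>0$, where $\sum_m v_m=1$. We measure allocations per unit of value. Thus a vector $\mathbf x$ places $v_mx_m$ resources on battlefield $m$ and costs
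$$\|\mathbf x\|:=\sum_m v_m|x_m|.$$
Players A and B are the followers, with budgets $a,b>0$. Player C is the regulator, with a pre-allocation budget $c\ge0$ and an ex post budget $\rho>0$.

As in [9], Player C maximizes $w_A\Pi_A+w_B\Pi_B$, where $\Pi_A$ and $\Pi_B=1-\Pi_A$ are the followers' payoffs. If $w_A=w_B$, it is indifferent among all outcomes. Otherwise we name the followers so that $w_B>w_A$. No order between $a$ and $b$ is assumed.

*1) Stage 1 (pre-allocation):* Player C publicly chooses head starts $\mathbf h\in\mathbb R^M$ with $\|\mathbf h\|\le c$.

*2) Stage 2 (competition):* Players A and B independently draw allocations $\mathbf X,\mathbf Y\in\mathbb R_+^M$, with $\mathbb E\|\mathbf X\|\le a$ and $\mathbb E\|\mathbf Y\|\le b$.

*3) Stage 3 (ex post regulation):* Player C knows B's strategy and observes both allocations. If A has played $\mathbf x$, it adds a possibly random vector $\mathbf R(\mathbf x)$, which may depend on $\mathbf Y$, subject to
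$$\mathbb E\|\mathbf R(\mathbf x)\|\le\rho\qquad\text{for every }\mathbf x\in\mathbb R^M_+.\tag{1}$$
The expectation is over the randomization of B and C. Constraint (1) prevents the regulator from relying on threats that it cannot pay for.

Ties go to the favored follower, so
$$\Pi_A=\sum_m v_m\,\mathbb P\big(X_m>Y_m+h_m+R_m(\mathbf X)\big).$$

Players B and C both minimize $\Pi_A$. We call a jointly measurable pair $\pi=(\mathbf Y,\mathbf R(\cdot))$, independent of $\mathbf X$, a *plan*. A plan needs no shared randomness, since C can sample $\mathbf R(\mathbf x)$ from its conditional law given $\mathbf Y$.

**Definition II.1.** Head starts $\mathbf h^*$, a plan $\pi^*$ and strategies $\mathbf X^*_{\mathbf h}$ form an *equilibrium with value* $\Pi^*$ if
$$\Pi_A(\mathbf X,\pi^*;\mathbf h^*)\le\Pi^*\le\Pi_A(\mathbf X^*_{\mathbf h},\pi;\mathbf h)$$
for all admissible $\mathbf X$, $\mathbf h$ and $\pi$.

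In such an equilibrium no player has a profitable admissible deviation, and B and C have no profitable joint deviation. The regulator also cannot gain by committing to a rule as a Stackelberg leader.

## III. Equilibrium Solutions

We first determine what B and C can enforce on one battlefield. We then solve the multi-battlefield game, and finally turn to hard budgets.

### A. Enforceable outcomes on a single battlefield

Let $F:\mathbb R_+\to[0,1]$ be nondecreasing, and let $\kappa:\mathbb R_+\to\mathbb R_+$. We say that budget $b$ *enforces* $(F,\kappa)$ if there are random variables $Y\ge0$ and $R(x)$ such that $\mathbb EY\le b$ and
$$\mathbb P\big(x>Y+R(x)\big)\le F(x),\qquad \mathbb E|R(x)|\le\kappa(x)\qquad\text{for all }x\ge0.$$
A *ladder* is a sequence $0=x_0<x_1<\dots<x_n$ with $n\ge0$. Its *rungs* are $x_1,\dots,x_n$, and its *steps* are $t_i=x_i-x_{i-1}$. Define
$$\mu(F,\kappa):=\sup_{\text{ladders}}\ \sum_{i=1}^n\Big[t_i\big(1-F(x_i)\big)-\kappa(x_i)\Big].\tag{2}$$

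**Theorem III.1.** *Budget $b$ enforces $(F,\kappa)$ if and only if $b\ge\mu(F,\kappa)$.*

*Proof:* See Appendix A. ∎

Without a regulator, B needs the budget $\int_0^\infty(1-F)$. Theorem III.1 replaces this integral by its best lower Riemann sum, with a charge for each rectangle.

To apply it, define the *effective budget*
$$T:=\min_{n\in\{1,2,\dots\}}(n+1)\left(\frac bn+\rho\right).\tag{3}$$
The set $\mathcal N$ of minimizers consists of the one or two positive integers with $n(n-1)\le b/\rho\le n(n+1)$. The inequality $b/n+n\rho\ge2\sqrt{b\rho}$ and the choice $n=\lceil\sqrt{b/\rho}\,\rceil$ give
$$(\sqrt b+\sqrt\rho)^2\le T\le(\sqrt b+\sqrt\rho)^2+\rho.\tag{4}$$

**Lemma III.1.** *Let $L\ge2T$, $\beta=2T/L^2$ and $F(x)=\min\{1,\,1-\beta(L-x)\}$. Then $\mu(F,\rho)=b$. The supremum in (2) is attained exactly by the ladders $x_i=iL/(n+1)$, $1\le i\le n$, with $n\in\mathcal N$.*

*Proof:* See Appendix B. ∎

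### B. The equilibrium of the multi-battlefield game

**Theorem III.2.** *Consider the game of Section II, with any $M$ and any battlefield values. Fix $n\in\mathcal N$, and let*
$$d=\max\left\{a-c,\ \frac{T+\sqrt{T^2+2cT}}2\right\}.$$
*The game has an equilibrium with value*
$$\Pi^*=\frac a{c+d}\left(1-\frac T{2d}\right).\tag{5}$$
*In particular, if $c=0$, then*
$$\Pi^*=\begin{cases}1-\dfrac T{2a},&T\le a,\\[2mm] \dfrac a{2T},&T>a.\end{cases}$$
*The following strategies form an equilibrium.*

- *With probability $a/(c+d)$, Player A draws one index $i$ uniformly from $\{1,\dots,n\}$ and plays $X_m=|h_m|+2di/(n+1)$ on every battlefield. Otherwise A plays $\mathbf 0$.*
- *Player B draws independent variables $Z_m\sim(1-\frac Td)\delta_0+\frac TdU(0,2d)$ and plays*
$$Y_m=\frac{j_m}{j_m+1}Z_m,$$
*where $j_m$ is the largest integer $j\ge0$ with $j(j+1)\rho\le TZ_m^2/(4d^2)$.*
- *Player C chooses $h_m=c$ for all $m$. It sets $R_m=x_m-c-Y_m$ if $Y_m<x_m-c<Z_m$, and $R_m=0$ otherwise.*

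*Proof:* See Appendix C. ∎

With $b$ in place of $T$, formula (5) is the pre-allocation payoff of [8, Theorem 3.1], and the single-battlefield payoff used in [9]. Thus the entire effect of Stage 3 on the value is the substitution $b\mapsto T$. This substitution does not depend on $a$, $c$ or the battlefields.

The effect on the strategies is more drastic. In the classical game, the optimal allocations are uniformly distributed apart from an atom at zero [4].

**Corollary III.1.** *In the game of Section II, let $h_m=c$ for all $m$. If $\mathbf X$ guarantees Player A at least $\Pi^*$ against every plan, then almost surely every $X_m$ belongs to the finite set*
$$\{0\}\cup\left\{c+\frac{2di}{n+1}:\ n\in\mathcal N,\ 1\le i\le n\right\}.$$

*Proof:* See Appendix D. ∎

*Remark 1.* Let $c=0$. The regulator could spend part of $\rho$ on a random pre-allocation, as in [9], and send signals to the followers. Player A can ignore the signals, and the behavior of B and C is then a plan. Hence no such policy improves on Theorem III.2. If also $T\le a$, the proof of A's guarantee uses (1) only on average over A's equilibrium strategy. The value is then unchanged if the budget is required only against admissible mixed strategies, as in [10].

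*Remark 2.* Equilibria on arithmetic progressions also occur in discrete Lotto games [4] and in difference-form contests [12]. The kernel $g_t$ in Appendix F is a shift of the success function in [12]. The minimization in (3) has the same form as the integer square-root rule of inventory theory [13].

### C. Hard budgets

We now require budgets to hold in every realization. Let
$$\underline\Pi=\inf_{\mathbf h}\sup_{\mathbf X}\inf_\pi\Pi_A,\qquad \overline\Pi=\inf_{\mathbf h}\inf_\pi\sup_{\mathbf X}\Pi_A$$
be the lower and upper values over the strategies that remain admissible. Write
$$\bar v=\max_m v_m,\qquad \sigma=\Big(\sum_m v_m^2\Big)^{1/2},$$
so that $\bar v\le\sigma\le\sqrt{\bar v}$.

**Theorem III.3.** *Keep the followers' expected budgets, and replace (1) by the hard constraint $\|\mathbf R(\mathbf x)\|\le\rho$. Then*
$$\Pi^*\le\underline\Pi\le\overline\Pi\le\Pi^*+\bar v+2\sigma\,(2\rho/T)^{1/4}.$$

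*Proof:* See Appendix E. ∎

*Remark 3.* This bound identifies the right scale for the number of battlefields. Take equal values and $c=0$, fix $b<a$, and let $\rho\to0$. If $M\sqrt\rho\to\infty$, the error is $o(\sqrt\rho)$, so B keeps the full gain $(1+o(1))\sqrt{b\rho}/a$. On the other hand, $|R_m|\le M\rho$, so A concedes at most $(b+M\rho)/(2a)$ by playing $U(0,2a)$. The gain is therefore $o(\sqrt\rho)$ if $M\sqrt\rho\to0$.

When the followers' budgets are hard as well, we have a Colonel Blotto game in which one side holds a reserve. For $r\ge1$, define
$$\chi(r)=\frac1r\left[1+\frac{2\sqrt2}3\big(r^{3/2}-1\big)\right].$$

**Theorem III.4.** *Let $c=0$, and require $\|\mathbf X\|\le a$, $\|\mathbf Y\|\le b$ and $\|\mathbf R(\mathbf x)\|\le\rho$ in every realization.*

1. *If $T\le a$, then $\Pi^*-3\sigma\le\underline\Pi\le\overline\Pi\le\Pi^*+6\sigma$.*
2. *If $T>a$, then $\overline\Pi\le\Pi^*-\gamma+6\sigma$ for some $\gamma=\gamma(a,b,\rho)>0$.*
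3. *If $b>a$, there are $K,\rho_0>0$, depending only on $a$ and $b$, such that for $\rho\le\rho_0$ both $\underline\Pi$ and $\overline\Pi$ are within $K\rho+6\sigma$ of*
$$\frac a{2b}\left(1-2\chi(b/a)\sqrt{\rho/b}\right).\tag{6}$$

*Proof:* See Appendix F. ∎

Hence the Blotto values converge to the Lotto value as $\bar v\to0$ if and only if $T\le a$. For $b>a$, the Lotto value has the expansion (6) with $1$ in place of $\chi(b/a)$, whereas $\chi(r)>1$ for $r>1$. The strategy of Theorem III.2 explains the difference. When $T>a$, Player A sometimes stays out of all battlefields together, leaving the regulator's budget idle, and spends the savings on the other occasions. A hard budget forbids this.

## IV. Decision-making guidance for regulator

### A. The cost of an even contest

Let $c=0$ and $b<a$, with expected budgets. By Theorem III.2, Player B obtains at least half of the value exactly when $T\ge a$, that is, when
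$$\rho\ge\rho^*:=\max_{n\ge1}\left(\frac a{n+1}-\frac bn\right).$$
By (4), $\rho^*\le(\sqrt a-\sqrt b)^2$.

In comparison, an intervention of expected size $\rho$ that does not react to $\mathbf X$ gives B at most $(b+\rho)/(2a)$, because A can play $U(0,2a)$. It therefore needs $\rho\ge a-b$. In a close contest, waiting reduces the cost of parity from linear to quadratic in the budget gap.

The table gives B's payoff for $a=1.5$ and $b=1$, the budgets used in [9]. Here $\rho^*=0.05$, while a deterministic pre-allocation needs $3-\sqrt6\approx0.55$.

| Regulator budget | 0.01 | 0.05 | 0.20 |
|---|---|---|---|
| Best deterministic pre-allocation | 0.336 | 0.345 | 0.385 |
| Upper bound for any randomized pre-allocation | 0.337 | 0.350 | 0.400 |
| Optimal ex post regulation | 0.403 | 0.500 | 0.643 |

### B. The form of the optimal rule

With $c=0$, the optimal rule is a subsidized right to match. When B has bid $Y_m>0$, the regulator pays the shortfall if A's bid exceeds $Y_m$ by less than the fraction $1/j_m$. This preference rate decreases as B's bid grows. When B has bid nothing, the regulator uses a random matching limit.

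The same rule, scaled by battlefield value, is used everywhere. In contrast to the decoupled pre-allocation problem of [9], low-value battlefields need not be abandoned.

## V. Conclusion

We solved the R-Lotto game with coupled expected budgets and an ex post regulator whose expected budget holds against every opposing allocation. Its effect is captured by the single effective budget $T$. For small battlefields, the same value describes a hard regulator budget. Without pre-allocation, it also describes the fully hard game exactly when $T\le a$. For the fully hard game with $T>a$, we proved a strict gap and, when $b>a$, found its leading term for small $\rho$. We did not obtain a closed form for that regime.

## Appendix A. The proof of Theorem III.1

*Necessity.* For any ladder, any $y\ge0$ and any reals $r_1,\dots,r_n$,
$$\sum_{i=1}^n t_i\,\mathbf 1\{y+r_i\ge x_i\}\le y+\sum_{i=1}^n|r_i|.\tag{7}$$
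Indeed, if $i$ is the largest index whose indicator is one, the left side is at most $x_i\le y+r_i$. Substituting $y=Y$ and $r_i=R(x_i)$ and taking expectations gives
$$\sum_i t_i(1-F(x_i))\le b+\sum_i\kappa(x_i).$$

*Sufficiency.* Suppose that $\mu(F,\kappa)\le b$. For $u\in[0,1]$, let
$$I(u)=\sup_{\text{ladders}}\ \sum_{i=1}^n\big[t_i(u-F(x_i))-\kappa(x_i)\big].\tag{8}$$
Each ladder contributes an affine function of $u$ with slope $x_n\ge0$. Hence $I$ is convex, nondecreasing and lower semicontinuous, with $I(0)=0$ and $I(1)=\mu(F,\kappa)$. It is therefore continuous on $[0,1]$ and equals the integral of its right derivative $I'$.

Let $U$ be uniform on $(0,1)$, and set
$$Y=I'(U),\qquad R(x)=(x-Y)^+\,\mathbf 1\{U>F(x)\}.\tag{9}$$
Then $\mathbb EY=I(1)\le b$. An allocation $x$ wins only if $U\le F(x)$, which has probability $F(x)$.

It remains to bound the cost. We have $R(0)=0$, so fix $x>0$ and put $u_0=F(x)$. In (8) at $u=u_0$, rungs $x_i\ge x$ contribute nonpositive terms. Thus $I(u_0)$ is the supremum over ladders with $x_n<x$. Append $x$ to such a ladder and evaluate at $u$ in place of $u_0$. Its value increases by
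$$x_n(u-u_0)+(x-x_n)(u-u_0)-\kappa(x).$$
Consequently $I(u)\ge I(u_0)+x(u-u_0)-\kappa(x)$ for all $u$. Since $I'$ is nondecreasing,
$$\mathbb ER(x)=\int_{u_0}^1(x-I'(u))^+du=\max_{u\in[u_0,1]}\big[x(u-u_0)-I(u)+I(u_0)\big]\le\kappa(x).\qquad∎$$

## Appendix B. The proof of Lemma III.1

A rung at or above $L$ contributes $-\rho$, so it suffices to consider ladders with $x_n<L$. Put $t_{n+1}=L-x_n$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^n t_i\,\beta(L-x_i)=\frac\beta2\Big(L^2-\sum_{i=1}^{n+1}t_i^2\Big)\le\frac{\beta L^2}2\cdot\frac n{n+1},\tag{10}$$
with equality exactly when $t_1=\dots=t_{n+1}$. Therefore
$$\mu(F,\rho)=\max_{n\ge0}\left[\frac{Tn}{n+1}-n\rho\right].$$
By (3), each term is at most $b$, with equality exactly for $n\in\mathcal N$. ∎

## Appendix C. The proof of Theorem III.2

*The guarantee of Player A.* We have $a/(c+d)\le1$. The stated strategy spends $a(\|\mathbf h\|+d)/(c+d)\le a$ in expectation, so it is admissible.

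Put $t=2d/(n+1)$ and $x^{(i)}_m=|h_m|+it$. Under any plan, B wins battlefield $m$ against $\mathbf x^{(i)}$ only if $Y_m+R_m(\mathbf x^{(i)})\ge it$. Apply (7) to the ladder $t,2t,\dots,nt$, multiply by $v_m$, sum over $m$ and take expectations. This gives
$$\frac1n\sum_{i=1}^n\Pi_B(\mathbf x^{(i)},\pi;\mathbf h)\le\frac{b+n\rho}{nt}=\frac T{2d}.$$
Hence A receives at least (5).

*The guarantee of Players B and C.* Since $d\ge T$, Lemma III.1 applies with $L=2d$ and $\beta=T/(2d^2)$. Take $h_m=c$. Use independent copies of (9) on the battlefields, applied to the net allocations $(x_m-c)^+$. By Theorem III.1, this plan is admissible.

Define
$$\ell(x)=1-\frac Td+\frac{T(x-c)}{2d^2}.$$
The number $d_0=(T+\sqrt{T^2+2cT})/2$ is the positive root of $2d_0^2=T(2d_0+c)$. Since $d\ge d_0$, we have $\ell(0)\ge0$. An allocation $x\le c$ never wins, and an allocation $x>c$ wins with probability at most $F(x-c)\le\ell(x)$. Thus every admissible $\mathbf X$ earns at most $\ell(a)$.

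If $d=a-c$, then $\ell(a)=1-T/(2d)$, which is (5). If $d=d_0$, then $\ell(0)=0$ and $T/(2d)=d/(2d+c)$. In that case both $\ell(a)$ and (5) equal $a/(2d+c)$.

*The explicit plan.* Put $Z=(U-F(0))^+/\beta$. It has the stated distribution, and for $z\ge0$ the events $U>F(z)$ and $Z>z$ coincide. We have $I(u)=0$ for $u\le F(0)$. For $u=F(0)+\beta z$ with $0<z\le L$, apply (10) with $z$ in place of $L$ to obtain
$$I(u)=\max_{j\ge0}\left[\frac{\beta z^2}2\cdot\frac j{j+1}-j\rho\right].$$
Term $j$ is at least term $j-1$ exactly when $j(j+1)\rho\le\beta z^2/2$. Thus $I'(u)=jz/(j+1)$, where $j\ge0$ is the largest integer satisfying this inequality. So (9) is the plan in the theorem. ∎

## Appendix D. The proof of Corollary III.1

Keep $L$, $\beta$, $F$ and $\ell$ from Appendix C, and let
$$\Lambda=\{iL/(n+1):n\in\mathcal N,\ 1\le i\le n\}.$$
Let $\varphi\ge0$ be a Lipschitz function on $\mathbb R$ with compact support in $(0,\infty)\setminus\Lambda$. For small $\varepsilon>0$, the function
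$$F_\varepsilon(z)=\min\{1,\ F(0)+\beta z-\varepsilon\varphi(z)\}$$
is nonnegative and nondecreasing on $\mathbb R_+$, and equals one on $[L+1,\infty)$. We claim that $\mu(F_\varepsilon,\rho)\le b$ for small $\varepsilon$.

Only ladders in $[0,L+1]$ with at most $(L+1)/\rho$ rungs matter. Allow zero steps, each of which contributes $-\rho$, so that these ladders form a compact set. If no rung lies in the support of $\varphi$, the sum in (2) is the same for $F_\varepsilon$ as for $F$. The remaining ladders form a compact subset. By Lemma III.1, the sum for $F$ is at most $b-\eta$ on that subset, for some $\eta>0$. Passing to $F_\varepsilon$ adds at most $\varepsilon(L+1)\max\varphi$. This proves the claim.

By Theorem III.1, Players B and C can enforce $(F_\varepsilon,\rho)$ on every battlefield. Against that plan,
$$\Pi_A\le\ell(a)-\sum_m v_m\,\mathbb E\big[\varepsilon\varphi(X_m-c)+\ell(X_m)\mathbf 1\{0<X_m\le c\}\big].$$
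If $\mathbf X$ guarantees $\Pi^*=\ell(a)$, every expectation on the right vanishes. Since $\ell>0$ on $(0,\infty)$ and $\varphi$ is arbitrary, $X_m\in\{0\}\cup(c+\Lambda)$ almost surely. ∎

## Appendix E. The proof of Theorem III.3

We first show that an expected budget can be made hard by giving up a set of battlefields of small value. Write $v(D)=\sum_{m\in D}v_m$.

**Lemma E.1.** *Let $\xi_1,\dots,\xi_M\ge0$ be independent, with $\sum_m v_m\mathbb E\xi_m\le r$. There is a random set $D$, determined by the $\xi_m$, such that $\sum_{m\notin D}v_m\xi_m\le r$ always, and*
$$\mathbb E\,v(D)\le\bar v+2\Big(\sum_m v_m^2\,\mathbb P(\xi_m>0)\Big)^{1/2}\le3\sigma.$$

*Proof:* Let
$$N(s)=\sum_m v_m\mathbf 1\{\xi_m>s\},\qquad \Delta=\sup_{s\ge0}\big(N(s)-\mathbb EN(s)\big)\in[0,1].$$
List the indices in decreasing order of $\xi_m$, and let $D$ be the shortest initial segment with $v(D)\ge\Delta$. Then $v(D)\le\Delta+\bar v$, and
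$$\sum_{m\notin D}v_m\xi_m=\int_0^\infty(N(s)-v(D))^+ds\le\int_0^\infty\mathbb EN(s)\,ds\le r.$$

Let $\epsilon_m$ be independent uniform signs. The standard symmetrization inequality [14] gives
$$\mathbb E\Delta\le2\,\mathbb E\sup_{s\ge0}\sum_m\epsilon_mv_m\mathbf 1\{\xi_m>s\}.$$
Given the $\xi_m$, these sums are among the partial sums $S_k$ of a symmetric random walk from $0$ to $S=\sum_m\epsilon_mv_m\mathbf 1\{\xi_m>0\}$. Lévy's inequality states that $\mathbb P(\max_kS_k>u)\le2\mathbb P(S>u)$ for $u\ge0$. Integrating it yields
$$\mathbb E\Delta\le2\mathbb E|S|\le2(\mathbb ES^2)^{1/2}.\qquad∎$$

We refer to setting the coordinates in $D$ to zero as *trimming*.

We now prove Theorem III.3. The lower bound holds because the hard constraint implies (1). For the upper bound, take the plan of Theorem III.2 and fix $\mathbf x$. The variables $R_m(\mathbf x)$ are independent. By the maximality of $j_m$,
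$$\beta Z_m^2/2<(j_m+1)(j_m+2)\rho\le2(j_m+1)^2\rho.$$
Hence $Z_m-Y_m=Z_m/(j_m+1)<2\sqrt{\rho/\beta}$. So $R_m(\mathbf x)>0$ requires
$$0<x_m-c<Z_m<x_m-c+2\sqrt{\rho/\beta}.$$
The density of $Z_m$ on $(0,\infty)$ is at most $\beta\le1/(2T)$. This event therefore has probability at most $2\sqrt{\beta\rho}\le\sqrt{2\rho/T}$.

Trim $\mathbf R(\mathbf x)$. By Lemma E.1, the hard constraint then holds, and A gains at most $\bar v+2\sigma(2\rho/T)^{1/4}$. ∎

## Appendix F. The proof of Theorem III.4

Let
$$g_t(z)=\min\{1,z^+/t\}=\frac{z^+-(z-t)^+}t.$$
We begin with one bound for each side.

**Lemma F.1.** *Let $x_1<\dots<x_N$ be a ladder, and suppose that for some $1\le k\le N$ we have $x_i=2ai/(k+1)$ for all $i\le k$. With all budgets hard and $c=0$,*
$$\underline\Pi\ge\frac{a(x_N-b)-\rho\sum_i x_i}{\sum_i x_it_i}-3\sigma.\tag{11}$$

*Proof:* If B wins battlefield $m$, then $|R_m|\ge(X_m-Y_m)^+\ge t\,g_t(X_m-Y_m)$. So, for every $t>0$, the realized payoff of A is at least
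$$\sum_m v_m\,g_t(X_m-Y_m)-\rho/t.\tag{12}$$
Fix a plan, and put $\Gamma(x)=\sum_m v_m\mathbb E(x-Y_m)^+$. Then $\Gamma(0)=0$ and $\Gamma(x)\ge x-b$.

Consider the following strategies. Each has independent coordinates of mean $a$.

- Every coordinate is uniform on $\{x_1,\dots,x_k\}$. With $t=t_1$, the expectation of (12) is $\Gamma(x_k)/(kt_1)-\rho/t_1$.
- For a fixed $i>k$, every coordinate equals $x_i$ with probability $a/x_i$, and zero otherwise. This is possible because $x_i>x_k\ge a$. With $t=t_i$, the expectation of (12) is $a(\Gamma(x_i)-\Gamma(x_{i-1}))/(x_it_i)-\rho/t_i$.

Trimming makes each strategy admissible and lowers the expectation of (12) by at most $3\sigma$. Mix the trimmed strategies with weights proportional to $kat_1=\sum_{i\le k}x_it_i$ and to $x_it_i$ for $i>k$, respectively. These weights do not depend on the plan. The terms in $\Gamma$ telescope to $a\Gamma(x_N)\ge a(x_N-b)$, which gives (11). ∎

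For the other side, suppose that $\mathbb E\|\mathbf Y\|\le b$. Suppose also that, for every $\mathbf x$ with $\|\mathbf x\|\le a$, the nonnegative pairs $(Y_m,R_m(\mathbf x))$ are independent across $m$, $\mathbb E\|\mathbf R(\mathbf x)\|\le\rho$, and A earns at most $p$. Trimming both $\mathbf Y$ and $\mathbf R(\mathbf x)$ then gives
$$\overline\Pi\le p+6\sigma.\tag{13}$$

*Part 1.* Apply (11) with $N=k\in\mathcal N$. The fraction equals $1-T/(2a)=\Pi^*$. For the upper bound, apply (13) to the plan of Theorem III.2.

*Part 2.* Let
$$F(x)=\min\{1,x/(2T)\},\qquad \kappa(x)=\rho+\varepsilon(x-a),$$
where $0<\varepsilon\le\rho/(2a)$. We claim that $\mu(F,\kappa)<b$ for small $\varepsilon$.

Since $\kappa\ge\rho/2$ and $\sum_i t_i(1-F(x_i))\le T$, only ladders in $[0,2T]$ with at most $2T/\rho$ rungs matter. As in Appendix D, allow zero steps to make this set compact. Write the sum in (2) as $V-\varepsilon W$, where $W=\sum_i(x_i-a)$. By Lemma III.1, $V\le b$, and $V=b$ implies $W=n(T-a)>0$.

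Where $W>0$, we have $V-\varepsilon W<b$. On the compact subset where $W\le0$, the maximum of $V$ is below $b$, so the same inequality holds there for small $\varepsilon$. The claim follows by compactness.

For $\lambda>1$, put $F^\lambda(x)=F(x/\lambda)$. Rescaling ladders and using that $\kappa$ is increasing, we obtain
$$\mu(F^\lambda,\kappa)\le\mu(F,\kappa)+(\lambda-1)T.$$
This is at most $b$ for some $\lambda>1$ depending only on $a,b,\rho$. Enforce $(F^\lambda,\kappa)$ by (9), independently on the battlefields. If $\|\mathbf x\|\le a$, the expected intervention is at most $\sum_m v_m\kappa(x_m)\le\rho$, and A earns at most $a/(2\lambda T)<\Pi^*$. Now apply (13).

*Part 3, upper bound.* From here on, the constants in $O(\cdot)$ depend only on $a$ and $b$, and $\chi$ without an argument means $\chi(b/a)$. Define
$$\psi(u)=\begin{cases}1+(\sqrt2-1)(u-1),&0\le u\le2,\\ \sqrt u,&u\ge2.\end{cases}$$
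This function is positive, increasing and concave, and $\psi(u)\le\sqrt u$ for $u\ge1$. Its average over $[0,2r]$ is $\chi(r)$ for $r\ge1$. In particular, $\chi(1)=1$ and $\chi(r)>1$ for $r>1$.

For $L\in[2b,3b]$, let $e(x)=\sqrt{2L\rho}\,\psi(x/a)$, and consider the distribution function
$$G(x)=\min\{1,(x+e(x))/L\},\qquad x\ge0.$$
Its mean is
$$\int_0^L\Big(1-\frac{x+e(x)}L\Big)^+dx=\frac L2-\sqrt{2L\rho}\;\chi\Big(\frac L{2a}\Big)+O(\rho),$$
because omitting the positive part changes the integral by at most $e(L)^2/(2L)$. The mean is continuous in $L$. It is at most $b$ at $L=2b$, and exceeds $b$ at $L=3b$ for small $\rho$. Choose $L$ so that the mean equals $b$. Then
$$L=2b+4\chi\sqrt{b\rho}+O(\rho).\tag{14}$$

Let the $Y_m$ be independent with distribution $G$, and fix $\mathbf x$ with $\|\mathbf x\|\le a$. If closing all gaps $(x_m-Y_m)^+$ costs at most $\rho$ in expectation, the regulator does so, and A earns nothing. Otherwise it closes all gaps below a threshold $t>0$, and closes gaps equal to $t$ independently with a fixed probability. It chooses these parameters to make the expected cost exactly $\rho$. Player A then earns
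$$\sum_m v_mf(x_m)-\frac\rho t,\qquad\text{where }f(x):=\mathbb Eg_t(x-Y_1)=\frac1t\int_{(x-t)^+}^xG(s)\,ds.$$

The function $f$ is convex on $[0,t]$ and vanishes at zero. For $x\ge t$, it satisfies $f(x)\le(x-t/2+e(x))/L$. Start with the law $\sum_m v_m\delta_{x_m}$, and replace each point in $(0,t)$ by a lottery on $\{0,t\}$ with the same mean. The resulting variable $\xi$ takes values in $\{0\}\cup[t,\infty)$, with $\mathbb E\xi\le a$ and $\mathbb Ef(\xi)\ge\sum_m v_mf(x_m)$.

Put $q=\mathbb P(\xi>0)$, which is positive. By Jensen's inequality and $\psi(1/q)\le q^{-1/2}$,
$$\mathbb E\big[e(\xi)\mathbf 1\{\xi>0\}\big]\le q\,e(a/q)\le\sqrt{2L\rho q}.$$
Thus, by the arithmetic–geometric mean inequality, A earns at most
$$\frac aL+\sqrt{\frac{2\rho q}L}-\frac{qt}{2L}-\frac\rho t\le\frac aL.$$
By (13) and (14), $\overline\Pi$ exceeds (6) by at most $O(\rho)+6\sigma$.

*Part 3, lower bound.* Put $\tau=2\sqrt{b\rho}$ and $k=\lceil2a/\tau\rceil$. Let $x_i=2ai/(k+1)$ for $i\le k$. Continue with steps $t_i=\tau\sqrt{x_{i-1}/a}$, and stop at the first $N$ with $x_N\ge2b$. Then
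$$t_1=\tau+O(\rho),\qquad x_k=2a+O(\tau),\qquad x_N=2b+O(\tau).$$
Since all steps are $O(\tau)$, a Riemann sum estimate gives
$$Q:=\sum_{i>k}t_i\sqrt{x_{i-1}/a}=\int_{2a}^{2b}\sqrt{x/a}\,dx+O(\tau)=2b\chi-2a+O(\tau).$$
Therefore
$$\sum_i t_i^2=t_1x_k+\tau Q=2b\chi\tau+O(\rho),$$
$$\rho\sum_i x_i=\rho\Big(ka+\frac{aQ}\tau+x_N-x_k\Big)=\frac{a\chi\tau}2+O(\rho).$$

We also have $\sum_i x_it_i=(x_N^2+\sum_i t_i^2)/2$. Finally, $2a(x-b)/x^2$ has zero derivative at $x=2b$, so its value at $x_N$ is $a/(2b)+O(\rho)$. The fraction in (11) is thus
$$\frac a{2b}\Big(1-\frac{\chi\tau}{2b}\Big)\Big(1+\frac{\chi\tau}{2b}\Big)^{-1}+O(\rho)=\frac a{2b}\Big(1-2\chi\sqrt{\rho/b}\Big)+O(\rho).$$
Together with $\underline\Pi\le\overline\Pi$, this proves Part 3. ∎
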